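# Multi-Objective Multi-Agent Path Finding Is PSPACE-Complete, but Has a Polynomial Time Horizon When Waiting Is Uniformly Cheap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planners such as Multi-Objective Conflict-Based Search look for conflict-free paths up to a time horizon that is fixed in advance. This article asks how long that horizon must be when all agents share additive edge costs. Let $\rho\ge1$ be the least number such that, in each objective, no wait action costs more than $\rho$ times any other action. We prove that on every directed graph with $n$ vertices, a horizon of $\rho\cdot\mathrm{poly}(n)$ captures the entire Pareto-optimal front, however large the move costs and the number of objectives are. The proof shows that every plan can be shortened to polynomial length without moving along any edge more often. Deciding whether a cost budget can be met is therefore NP-complete when $\rho$ is polynomially bounded. For general costs written in binary, we prove that this problem is PSPACE-complete, already for one objective on four-connected grid maps with two positive cost values. Finally, we give undirected graphs of maximum degree three on which every optimal solution lasts at least $\rho/\mathrm{poly}(n)=2^{\Omega(\sqrt n)}$ steps.

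**Note to Practitioners.** A common way to keep robots out of an area, or to discourage them from stopping, is to attach a large penalty to the unwanted action. Our results show that these two uses of penalties behave very differently. As long as waiting is about as cheap as the cheapest action, penalties on moves never force very long plans. Large penalties on waiting can force exponentially long plans and put the problem in a harder complexity class. The polynomial in our upper bound has high degree and is not meant as a practical parameter setting.

## I. Introduction

Multi-Objective Multi-Agent Path Finding (MOMAPF) asks for conflict-free paths for a team of agents when every action has a vector of costs. Ren, Rathinam and Choset [1] compute its Pareto-optimal front with Multi-Objective Conflict-Based Search (MO-CBS). They note that the problem is NP-hard. Their low-level planner searches a time-augmented graph up to a horizon $T$, which is only required to be large.

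This leaves two related questions: how large must $T$ be, and does the problem belong to NP? With unit costs the answers are classical, because every feasible instance has a plan of polynomial length [5]–[7]. With general costs, a short feasible plan may use an action that an optimal plan works very hard to avoid. Comparing with it bounds the horizon only by a polynomial times the ratio of the largest to the smallest cost. That ratio can be exponential in the input size.

We answer both questions in terms of the *waiting ratio* $\rho$, which compares the most expensive wait with the cheapest action in each objective. Throughout, costs are additive and shared by all agents, and an agent that has finished stays at its goal for free.

1. On any directed graph, every plan can be replaced by a plan of polynomial length that brings each agent to the same place and uses no non-loop edge more often (Theorem 1).
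2. A horizon of $\rho\cdot\mathrm{poly}(n)$ captures the whole Pareto-optimal front, for any number of objectives (Theorem 2).
3. Meeting a cost budget is NP-complete for polynomially bounded $\rho$. For general binary costs it is PSPACE-complete. Hardness holds on grid maps where every wait and one edge cost $W$ and every other move costs $1$ (Theorem 3).
4. The factor $\rho$ in the horizon is necessary, up to a polynomial in $n$, on a family of undirected graphs with $\rho=2^{\Theta(\sqrt n)}$ (Theorem 4).

Sec. II discusses related work, Sec. III fixes the model, and Sec. IV states the known results that we use. Sec. V shortens plans, and Sec. VI builds the hard instances. Sec. VII derives the bounds on horizon and complexity, and Sec. VIII concludes.

## II. Related Work

### A. Multi-Objective Multi-Agent Path Finding

Exact planners include MO-CBS [1], MOM* [2] and the cost splitting variants of MO-CBS [3]. They come with proofs that the whole front is found, but not with a polynomial bound on the length of the solutions. Weise et al. [4] apply evolutionary methods to a variant without wait actions.

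### B. Length and Complexity of Multi-Agent Plans

Kornhauser, Miller and Spirakis [5] proved that feasible pebble motion instances have polynomially long plans, building on Wilson [9]. Yu and Rus [6] added rotations. Nebel [7] settled the case of directed graphs, and his theorem is the closest predecessor of Theorem 1. These results produce some short plan, which may use a given edge more often than the plan it replaces. Theorem 1 respects the original count on all edges at once. Its proof uses [7].

Optimal planning with unit costs is NP-hard [8]. PSPACE-hardness is known for sliding blocks [10], for large agents [13] and under connectivity constraints [14]. Our instances have point agents and only vertex and edge conflicts.

We borrow several ideas. Uncrossing two trajectories that meet twice is standard for reduced words and token swapping. Permutations that move few points were used to bound group diameters in [11]. The reversibility of moves on strongly connected graphs is from [7], [12]. Our gadgets resemble the recoloring gadgets of [15], and running a computation and then undoing it is a device used in [10].

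## III. Problem Formulation

Let $G=(V,E)$ be a directed graph with $n\ge2$ vertices and a self-loop at every vertex. Self-loops are *waits*, and the other edges are *arcs*. Each edge has a vector $\mathrm{cost}(e)\in[0,\infty)^M$. Costs are *positive* if no component is zero, as assumed in [1]. An undirected edge stands for two opposite arcs of equal cost. A *grid map* is a finite induced subgraph of the four-connected square lattice.

There are $N$ agents with distinct starts and distinct goals. A path of agent $i$ leads from its start to its goal and uses one edge per time step until a time $T_i$. The agent has then *finished* and stays at its goal at no cost, as in [3]. Step $t$ runs from time $t$ to time $t+1$.

A *solution* consists of one path per agent such that no two agents are ever at the same vertex or exchange vertices in one step. Its cost is the sum of the costs of all edges on all paths, and its *makespan* is $\max_i T_i$. Vectors are compared componentwise. A solution is *Pareto-optimal* if its cost is minimal in this order, and the costs of such solutions form the *Pareto-optimal front*.

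**Definition 1 (Waiting Ratio).** The waiting ratio is the least $\rho\ge1$ such that $\mathrm{cost}(w)\le\rho\cdot\mathrm{cost}(e)$ for every wait $w$ and every edge $e$, waits included. It is $\infty$ if there is no such number.

For example, $\rho=1$ if each objective either counts time or charges nothing for waiting. The move costs in the latter objectives are arbitrary.

**Definition 2 (Budget Problem).** Given an instance with integer costs and a budget vector, all written in binary, decide whether some solution costs at most the budget.

## IV. A Brief Review of Pebble Motion and Constraint Logic

### A. Schedules

A *slide* moves one agent along an arc to an empty vertex. A *rotation* advances all agents on a fully occupied directed cycle of length at least three. Slides and rotations are *operations*.

A *schedule* $\sigma$ is a sequence of operations that can be applied in turn to a given occupied set $X\subseteq V$. Its *effect* is the bijection from the agents' initial vertices to their final vertices. The vector $\mathrm{load}(\sigma)$ counts how often each arc is used.

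Each operation is a conflict-free time step. Conversely, the arcs used in a conflict-free step form disjoint cycles of length at least three and paths that end at empty vertices. Hence every conflict-free motion gives a schedule with the same effect and load.

**Fact 1 (Nebel [7]).** There is a polynomial $D$ such that, on a strongly connected graph with at most $n$ vertices, the effect of any schedule is also the effect of a schedule with at most $D(n)$ operations.

We compose maps from left to right. A permutation is *small* if it moves at most six points.

**Fact 2 (Wilson [9]).** Let $z$ be a point and let $L_1,L_2,L_3$ be disjoint lists of other points, at most one of them empty. Let $c_{ij}$ be the cyclic permutation that runs through $z$, then $L_i$, then $L_j$ reversed. The group generated by $c_{13}$ and $c_{23}$ contains the alternating group on all these points, unless there are exactly six points.

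This is Wilson's theorem for the one-hole puzzle on three paths with common ends. In either case the group is generated by small permutations. It contains $c_{12}=c_{13}c_{23}^{-1}$.

### B. Constraint Logic

A *constraint graph* is a connected 3-regular graph without loops whose vertices are labeled OR or AND. At each AND vertex, one edge is *major* and the other two are *minor*. An orientation is *legal* if:

- every OR vertex has an incoming edge;
- every AND vertex has its major edge incoming or both minor edges incoming.

A *flip* reverses one edge and must keep the orientation legal.

**Fact 3 (Hearn and Demaine [10, Theorems 5, 9 and 12]).** Given a planar constraint graph, a legal orientation and an edge $e^*$, it is PSPACE-complete to decide whether some sequence of flips reverses $e^*$.

## V. Shortening a Schedule Without Increasing Its Load

A long schedule contains many operations that could be deleted if the agents were indistinguishable. Deleting them saves load but permutes the agents. We show that polynomially many repairs restore the effect, no matter how many deletions were made. The savings then pay for the repairs.

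### A. Motion Inside a Strongly Connected Set of Arcs

Let $F$ be a nonempty strongly connected set of arcs, with vertex set $V(F)$ and underlying simple undirected graph $\bar F$. An *$F$-operation* uses only arcs of $F$. An *$F$-map* is the effect of a schedule of $F$-operations.

A cycle $Z$ of $\bar F$ is *directed* if $F$ contains all its arcs in one of the two directions. An *ear* of $Z$ is a path in $\bar F$ that joins two distinct vertices of $Z$ and shares no edge and no other vertex with $Z$.

**Lemma 1.**

(a) The inverse of an $F$-map is an $F$-map. In particular, sliding an agent in either direction along an edge of $\bar F$ is an $F$-map.

(b) If a cycle $Z$ of $\bar F$ has an empty vertex or is directed, every rearrangement of the agents on $Z$ that keeps their cyclic order is an $F$-map.

(c) A cycle of $\bar F$ without an ear is directed.

(d) A schedule that runs entirely along one undirected cycle can be replaced by one with the same effect, no larger load, and total load at most $2n^2$.

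*Proof.* (a) A rotation is undone by repeating it. Suppose an agent has slid along $(u,v)$ and $(v,u)\notin F$. Then $(u,v)$ lies on a directed cycle of length $c\ge3$. Advance all other agents on this cycle by one position, which is possible because $u$ is empty. Then advance all agents on it by $c-1$ positions. This undoes the slide.

(b) If $Z$ is full, rotate it. Otherwise let $c$ be its length and unroll it onto the integers. Write the positions as $u_1<\dots<u_k<u_1+c$ and the targets as $v_1<\dots<v_k<v_1+c$.

If an agent must advance and is blocked by the next agent, then that agent must also advance. Since there is an empty vertex, one of these agents can move. The same holds in the other direction. Thus all agents can reach their targets, each moving monotonically.

(c) If $Z$ is not directed, some edge of $Z$ has only one of its arcs in $F$. A directed cycle through that arc shares an edge with $Z$ and differs from $Z$, so it contains an ear.

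(d) If the cycle is full, cancel opposite rotations and reduce the number of remaining rotations modulo the length $c$.

Otherwise unroll the given motion as in (b), and let $d_i=v_i-u_i$. Any two of the $d_i$ differ by less than $c$. While all $d_i\ge c$, subtract $c$ from all of them. While all $d_i\le-c$, add $c$. Afterwards $|d_i|<2c$ for all $i$. Now move the agents monotonically as in (b). Each agent makes only unit moves of the unrolled cycle that it also made in the given schedule. ∎

Let $\Gamma_0(X)$ be the group generated by the small $F$-maps from $X$ to itself. By Lemma 1(a), conjugation by an $F$-map from $X$ to $Y$ carries $\Gamma_0(X)$ onto $\Gamma_0(Y)$. The *shift* of a cycle $Z$, in either direction, sends each occupied vertex of $Z$ to the next occupied vertex of $Z$.

**Lemma 2.** Suppose $\bar F$ is not a cycle. Let $Z$ be a cycle of $\bar F$ that has an empty vertex or is directed. Suppose also that $V(F)$ has an empty vertex or that another directed cycle of $\bar F$ meets $Z$. Then the shift of $Z$ belongs to $\Gamma_0(X)$.

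*Proof.* The shift is an $F$-map, so we may assume that $Z$ holds at least seven agents. We use conjugation and Lemma 1(b) freely.

*Case 1: some vertex of $V(F)$ outside $Z$ is empty.* By sliding agents outside $Z$, empty a vertex $w\notin Z$ that is adjacent to some $z\in Z$. Bring any agent of $Z$ to $z$ and park it at $w$. Let a neighboring agent pass $z$, reinsert the parked agent, and restore the occupied set. This transposes two consecutive agents of $Z$. Such transpositions generate the shift.

In the remaining cases, all vertices of $V(F)$ outside $Z$ are occupied.

*Case 2: $Z$ has an empty vertex and an ear.* Let $z,z'$ be the ends of the ear. Arrange the agents on $Z$ so that $z$ is occupied, $z'$ is empty, and each $z$–$z'$ path in $Z$ with inner vertices has an occupied inner vertex. Let $L_1,L_2,L_3$ list the occupied inner vertices of these two paths and of the ear, starting from $z$. At most one list is empty. Both $c_{13}$ and $c_{23}$ are shifts of cycles through the empty vertex $z'$, so they are $F$-maps. The shift of $Z$ is $c_{12}$ or its inverse, and Fact 2 applies.

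*Case 3: $Z$ has an empty vertex and no ear.* Then $Z$ is directed by Lemma 1(c), and there is an edge $zw$ with $z\in Z$ and $w\notin Z$. Insert the agent from $w$ next to any chosen agent of $Z$. Move the chosen agent out to $w$ and restore the occupied set. This transposes the two agents. These transpositions generate the shift.

*Case 4: $V(F)$ is full.* Then $Z$ is directed and meets another directed cycle. Take an arc of that cycle which does not lie along an edge of $Z$. Extend it in both directions along that cycle until it hits $Z$. This gives a directed path that leaves $Z$ at $z$ and returns at $z'$, where possibly $z'=z$. Let $L_2$ list its inner vertices.

Write $Z$ in its direction as $z$, then $L_1$, then $L_3$ reversed. Here the last part starts at $z'$, or is empty if $z'=z$. At most one list is empty, and $c_{13},c_{23}$ are rotations of directed cycles of length at least three. The first is the shift of $Z$, and Fact 2 applies. ∎

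Let $Q$ be a simple path in $\bar F$ from $x\in X$ to $y\notin X$. The *push* along $Q$ moves each agent on $Q$ to the next vertex of $Q$ that lies in $X\cup\{y\}$. It is an $F$-map from $X$ to $X-x+y$.

**Lemma 3.** If $\bar F$ is not a cycle, any two pushes from $x$ to $y$ differ by a factor in $\Gamma_0(X)$.

*Proof.* Suppose first that the two paths agree up to a vertex $u$, run separately to a vertex $v$, and agree from then on. The separate parts form a cycle $Z$. Let $a_1,\dots,a_i$ and $b_1,\dots,b_j$ be their occupied inner vertices. Let $w$ be the last occupied vertex of the common initial part, which includes $u$. The first push followed by the inverse of the second is the cyclic permutation
$$(w\;a_1\cdots a_i\;b_j\cdots b_1).$$
Slide the agent from $w$ to $u$ and, if $v$ is occupied, push from $v$ to $y$ along the common final part. This conjugates the permutation into the shift of $Z$ with $v$ empty. Lemma 2 applies.

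For general paths $Q,Q'$, follow $Q'$ until it first returns to $Q$ after leaving it, and then follow $Q$. The new path differs from $Q$ as above and has a longer common initial part with $Q'$. The claim follows by induction. ∎

### B. Deleting a Piece

Put a distinct marker on every vertex, black if the vertex is occupied and white otherwise. A slide exchanges the markers at its two ends. A rotation moves no marker. Thus the black markers always cover exactly the occupied set.

**Definition 3 (Piece).** Let $o_1,\dots,o_k$ be consecutive operations of a schedule, with $k\ge2$. Suppose $o_1$ and $o_k$, and no operation between them, exchange the black marker $a$ with the white marker $h$. Form a graph from the slides among $o_1,\dots,o_k$ that move $a$ or $h$, together with all rotations among $o_1,\dots,o_k$. Let $K$ be the arc set of its connected component that contains these slides. The slides and the rotations in this component form a *lens* with *support* $K$.

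A *piece* is a lens or a single rotation. The support of a rotation is its directed cycle.

Supports are strongly connected. Indeed, the trajectory of $a$ and the reversed trajectory of $h$ together trace a closed directed walk, and each rotation attaches a directed cycle.

**Definition 4 (Variant).** An *$F$-variant* of $\sigma$ is a schedule with the same initial and final occupied sets as $\sigma$, which agrees with $\sigma$ once all $F$-operations are erased from both. Two variants are *linked* if they are joined by a chain of variants in which consecutive effects differ at no more than six points.

Inserting a schedule of $F$-operations whose effect lies in $\Gamma_0$ gives a linked variant, since its small factors can be inserted one at a time.

**Lemma 4.** Let a piece of $\sigma$ have support $K\subseteq F$, where $\bar F$ is not a cycle. If the piece is a single rotation, suppose that another directed cycle of $\bar F$ meets its cycle. Then deleting the piece gives an $F$-variant linked to $\sigma$.

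*Proof.* For a rotation this is Lemma 2. Consider a lens, and let $X_t$ be the occupied set after $o_t$, with $X_0$ the set before $o_1$. For $0<t<k$, let $x_t$ and $y_t$ be the positions of $h$ and $a$ after $o_t$. Put
$$X'_t=X_t-y_t+x_t,\qquad X'_0=X_0,\qquad X'_k=X_k.$$
If $o_t$ is deleted, then $X'_t=X'_{t-1}$. If $o_t$ is retained, it touches neither $x_t$ nor $y_t$, so it leads from $X'_{t-1}$ to $X'_t$. Hence the deletion gives a variant.

Define a variant $\sigma_t$ as follows. Perform the retained operations among $o_1,\dots,o_t$. If $0<t<k$, push from $x_t$ to $y_t$ along a path in $\bar K$, which restores $X_t$. Then continue with $o_{t+1}$. By Lemma 3, different choices of the path give linked variants.

Since $\sigma_0=\sigma$ and $\sigma_k$ is the result of the deletion, it suffices to link $\sigma_{t-1}$ with $\sigma_t$ for convenient paths.

- If $t=1$ or $t=k$, push along the single edge of $o_t$. The effects agree.
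- If $o_t$ is another slide that moves $h$, take a shortest path in $\bar K$ from $\{x_{t-1},x_t\}$ to $y_t$. Use it for one push, and use its extension by the edge of $o_t$ for the other. The effects agree.
- If $o_t$ is another slide that moves $a$, do the same with a shortest path from $x_t$ to $\{y_{t-1},y_t\}$.
- If $o_t$ is a deleted rotation, it lies in $\Gamma_0(X_t)$ by Lemma 2, because $x_t\in V(F)$ is empty.
- If $o_t$ is a retained rotation, it avoids $V(K)$ and commutes with the push.
- If $o_t$ is a retained slide from $u$ to $v$, use the same path $Q$ for both pushes. Pushing before or after $o_t$ makes a difference for at most three agents: the one at $u$, the last one before $u$ on $Q$, and the last one before $v$ on $Q$. ∎

### C. Paying for the Repairs

A schedule is *minimal* if no schedule with the same effect has a load that is componentwise no larger and somewhere smaller. Consecutive operations of a minimal schedule again form a minimal schedule. Let $\mathbf 1_F$ be the indicator vector of $F$.

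**Lemma 5.** For every minimal schedule $\sigma$ with $n^8$ operations, there are a nonempty strongly connected $F$ and an $F$-variant $\sigma^\circ$ linked to $\sigma$ such that $\mathrm{load}(\sigma^\circ)\le\mathrm{load}(\sigma)-\mathbf 1_F$.

*Proof.* If some piece has a support $K$ for which $\bar K$ is not a cycle, it is a lens, and Lemma 4 applies with $F=K$. So assume that the underlying graph of every support is a cycle. These cycles are directed by Lemma 1(c).

If an undirected edge is used by $n^2$ operations of some stretch of $\sigma$, the stretch contains a piece whose support uses that edge. This is clear if one of the operations is a rotation. Otherwise two of them exchange the same pair of markers, and the first of the two starts a lens within the stretch.

There are fewer than $n^2/2$ undirected edges, so some edge $e$ is used by more than $2n^6$ operations. Write $\sigma=\sigma'\sigma''$, where $\sigma'$ contains exactly $n^2$ of them. Then $\sigma'$ contains a piece whose support $K$ lies along a cycle $C$ through $e$.

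Suppose some edge that touches $C$ but is not in $C$ is used by $n^2$ operations of $\sigma''$. Then $\sigma''$ contains a piece whose support $K'$ lies along a different directed cycle meeting $C$. Put $F=K\cup K'$ and delete both pieces by Lemma 4.

Otherwise, at most $n^4/2-1$ operations of $\sigma''$ touch $C$ without running entirely along it. They cut $\sigma''$ into at most $n^4/2$ stretches. Within each stretch, the operations along $C$ commute with all the others. By minimality and Lemma 1(d), there are at most $2n^2$ of them. Then $e$ is used at most $n^2+n^4/2+n^6<2n^6$ times, a contradiction. ∎

**Theorem 1 (Short Schedules).** There is a polynomial $\Phi$ with the following property. For every schedule on a directed graph with $n$ vertices, some schedule with fewer than $\Phi(n)$ operations has the same effect and uses no arc more often.

*Proof.* It suffices to bound the length of minimal schedules. Put
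$$P=(n^8+1)D(n),\quad \beta=5n^6,\quad R=n^2\beta(P+1),\quad \Phi(n)=n^8(R+1).$$
Suppose a minimal schedule has at least $\Phi(n)$ operations. Choose $R+1$ disjoint segments $\sigma_s$ of $n^8$ consecutive operations each. Let $F_s$ and $\sigma_s^\circ$ be given by Lemma 5.

*Step 1: concentrate the savings.* While some arc lies in at least one and at most $\beta(P+1)$ of the remaining sets $F_s$, discard those indices $s$. Each arc causes this at most once, so at most $R$ indices are discarded. The remaining index set $J$ is nonempty. Every arc of $\bigcup_{s\in J}F_s$ lies in more than $\beta(P+1)$ of the sets $F_s$ with $s\in J$.

*Step 2: few repairs suffice.* For $s\in J$, form a graph on the effects of the $F_s$-variants of $\sigma_s$. Two effects are adjacent if they differ at no more than six points. Let $d_s(g)$ be the distance from $g$ to the effect of $\sigma_s^\circ$.

Choose effects $g_s$ for $s\in J$ that leave the effect of the whole schedule unchanged and minimize $\sum_s d_s(g_s)$. The original segments show that the minimum is finite. We claim that $d_s(g_s)>0$ for at most $\beta$ indices.

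For each such index, choose a neighbor $g'_s$ of $g_s$ with smaller distance. Let $f_s$ be the effect, under the current choice, of everything before segment $s$. Then
$$\gamma_s=f_s\,g'_s\,g_s^{-1}f_s^{-1}$$
is a small permutation of the initial occupied set, and $f_sg'_s=\gamma_sf_sg_s$. Consequently, replacing $g_s$ by $g'_s$ at indices $s_1<\dots<s_j$ multiplies the total effect on the left by $\gamma_{s_1}\cdots\gamma_{s_j}$.

There are at most $n^6$ small permutations, each of order at most six. If the claim fails, six indices share the same permutation $\gamma$. Make the replacement at as many of them as the order of $\gamma$. The total effect is unchanged and the sum of distances drops, a contradiction.

*Step 3: compare loads.* Where $d_s(g_s)=0$, use $\sigma_s^\circ$. For the other $s\in J$, take a variant with effect $g_s$. It has at most $n^8+1$ maximal runs of $F_s$-operations. By Fact 1, each run can be replaced by at most $D(n)$ such operations. The resulting load is at most $\mathrm{load}(\sigma_s)+P\cdot\mathbf 1_{F_s}$.

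An arc that lies in $d>\beta(P+1)$ of the sets $F_s$ with $s\in J$ has its load changed by at most $\beta P-(d-\beta)<0$. No other arc gains load. This contradicts minimality. ∎

## VI. Simulating Constraint Logic Without Waiting

We now turn to expensive waiting. In our construction every agent shuttles back and forth along an edge, and these edges encode an orientation of a constraint graph.

### A. Hubs, Ports and States

Let $H$ be an undirected bipartite graph whose two sides are called *hubs* and *ports*. A port of degree one is a *leaf*. There are two *types*, A and B, and $\bar\tau$ denotes the type other than $\tau$.

**Definition 5 (State).** A state gives each hub one arrow of each type, pointing at adjacent ports, such that:

- (S1) the two arrows of a hub point at different ports;
- (S2) no two arrows of the same type point at the same port.

A hub *holds the slot* $(x,\tau)$ if its arrow of type $\tau$ points at port $x$.

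Fix an initial state and create one agent for each arrow. The agent has the type of the arrow, and the hub is its *home*. Each A-agent starts at home. Each B-agent starts at the port to which its arrow points.

**Lemma 6.**

(a) In a conflict-free motion on $H$ without waits, the edges used in each step, with the types of their users, form a state. Count the initial state as step $-1$. Then no leaf is pointed at by different types in consecutive steps.

(b) Suppose a state is reached from the initial state by $j$ changes of single arrows, through states. Then there is a conflict-free motion without waits in which, from step $2j$ on, every agent shuttles along its own arrow of that state.

*Proof.* (a) Since $H$ is bipartite, the A-agents fill all hubs at even times and the B-agents fill them at odd times. In each step, every hub is therefore left by an agent of one type and entered by one of the other. The absence of edge conflicts gives (S1), and the absence of vertex conflicts gives (S2). We may prepend a step $-1$ in which the A-agents come home and the B-agents leave home along the initial arrows.

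Suppose an agent uses the edge at a leaf. If it arrives at the leaf, it must use that edge again in the next step. If it arrives at the hub, the leaf is now empty. In both cases, no other agent can use the edge in the next step.

(b) Let every agent alternately leave home along its arrow and come back. An arrow may change whenever its agent is at home. Make the $i$-th change just before step $2i-1$ if it concerns type B, and just before step $2i$ otherwise. Conditions (S1) and (S2) exclude all conflicts. ∎

### B. Gadgets

A *wire hub* of type $\tau$ is a hub $y$ of degree three. Two of its ports are line ports, and their $\tau$-slots are its *line slots*. The third port $s$ begins a private path $y,s,z,\ell$, called its *tail*, where $z$ is a hub and $\ell$ is a leaf. In the states that we construct, $z$ holds $(s,\tau)$ and $(\ell,\bar\tau)$, while $y$ holds $(s,\bar\tau)$ and one line slot.

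A *block* of type $\tau$ has two hubs. The hub $y$ is adjacent to ports $p,q,x$, and the hub $d$ is adjacent to $p$ and $q$ only. In the states that we construct, $d$ holds $(p,\bar\tau)$ and $(q,\tau)$. We use two positions:

- in *position $p$*, the hub $y$ holds $(p,\tau)$ and $(x,\bar\tau)$;
- in *position $q$*, it holds $(q,\bar\tau)$ and $(x,\tau)$.

If no other hub holds these four slots, two arrow changes lead from one position to the other. In between, $y$ holds $(p,\tau)$ and $(q,\bar\tau)$.

**Lemma 7.** In any state, if neither $y$ nor $d$ holds $(p,\tau)$, then $y$ is in position $q$. If neither holds $(q,\bar\tau)$, then $y$ is in position $p$.

*Proof.* In the first case $d$ holds $(q,\tau)$, and by (S1) also $(p,\bar\tau)$. The $\tau$-arrow of $y$ can then point only at $x$. Its other arrow can point only at $q$. The second case is symmetric. ∎

A *converter* is a block in which $x$ is a leaf. Its line slots are $(p,\tau)$ and $(q,\bar\tau)$. Wire hubs and converters are called *links*.

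Given a constraint graph with $m$ edges, we build $H$ as follows.

- An OR vertex becomes a hub with three ports. Their A-slots are the *end slots* of its three edges.
- An AND vertex becomes a block of type A. The end slot of its major edge is $(p,\mathrm A)$. Those of its minor edges are $(q,\mathrm B)$ and $(x,\mathrm A)$.
- An edge becomes a *line*. This is a sequence of slots $r_0,\dots,r_k$ on distinct ports, running between its two end slots, where $r_{i-1}$ and $r_i$ are the line slots of the $i$-th link.

A line has one converter if its end slots differ in type, and two otherwise. It begins and ends with a wire hub, and no two converters are consecutive.

A state *represents* a legal orientation if the tails, the hubs $d$ and the arrows into tails are as prescribed above, and:

- each link holds exactly one of its line slots, the one farther from the head of its edge, and each converter is in the corresponding position;
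- each OR hub holds the end slot of an incoming edge;
- each AND block is in position $p$ with its major edge incoming, or in position $q$ with both minor edges incoming.

Every legal orientation is represented by some state. The initial state is chosen to represent the given orientation.

### C. The Gate and the Goals

A finished agent stands still for free, so we must keep agents from finishing early. Let $e^*$ initially point to the vertex $u^*$. Choose a converter on its line and call it the *exit*. Using the symmetry of a block, name its ports so that $(p,\tau)$ faces $u^*$. The exit is then initially in position $q$. Let agent 1 be the agent of type $\bar\tau$ whose home is the hub $y$ of the exit.

Attach a path $c_1,\dots,c_N$, the *corridor*, to the leaf $x$ of the exit by an edge $xc_1$, the *gate*. This gives the graph $G$, with $n$ vertices and maximum degree three. The gate and all waits cost $W$, and all other moves cost $1$.

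Number the other agents as follows. Let $U$ be the set of ends of the initial arrows of the agents not yet numbered. Take a shortest path from $c_1$ to $U$. Give the next number to an unnumbered agent whose initial arrow contains the last vertex of this path. The goal of agent $j$ is $c_{N+1-j}$.

Call a solution *clean* if no path contains a wait and each agent crosses the gate exactly once. Every agent must cross the gate, so every solution of cost less than $(N+1)W$ is clean.

**Lemma 8.** If $e^*$ can be reversed within $L$ flips, there is a clean solution of makespan at most $10n^2L$.

*Proof.* We first simulate a flip of an edge that points to a vertex $u$. If the gadget of $u$ holds the end slot of this edge, it gives up that slot:

- An OR hub moves its A-arrow to another incoming edge. If its B-arrow is in the way, that arrow first moves to the third port.
- At an AND vertex, legality before and after the flip implies that all three edges are incoming. The block therefore can change position.

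Starting at $u$, each link of the line then moves to its line slot nearer to $u$. The resulting state represents the new orientation. At most $2n$ arrow changes were used.

Once $e^*$ is reversed, the exit is in position $p$, so the arrow of agent 1 points at $x$. By Lemma 6(b), agent 1 reaches $x$ at a time $t_1\le4nL+2$. It then walks through the gate to its goal. The other agents retrace their first $t_1$ steps, return to their starts, and shuttle along their initial arrows.

They now leave one at a time in the order of their numbers, each after its predecessor has finished. Agent $j$ visits the end of its shortest path at least every second step. From there it follows that path to $c_1$ and continues to its goal. No remaining agent uses any other vertex of the path, so there is no conflict. The makespan is at most $2t_1+N(n+1)\le10n^2L$. ∎

**Lemma 9.** If there is a clean solution of makespan $T$, then $e^*$ can be reversed within $mT$ flips.

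*Proof.* Agents neither leave the corridor nor overtake in it. Hence agent 1 is the first to cross the gate, say in step $t^*$. No agent has finished before then, so Lemma 6(a) gives states for steps $-1,\dots,t^*-1$. These states need not represent orientations.

The hub $z$ of a tail always points at both $s$ and $\ell$. By Lemma 6(a), the types of these two arrows never change. By (S2), every wire hub therefore holds one of its line slots in every step.

Say that a vertex $u$ *claims* an incident edge in a step if a hub of its gadget holds the corresponding end slot. We need two properties.

*(i) In each step, the edges claimed by $u$ would satisfy $u$ if they were incoming.* For OR vertices this is immediate. For AND vertices it is Lemma 7.

*(ii) The two ends of an edge never claim it in the same step or in consecutive steps.* Suppose $u$ claims $uv$, and number the slots of the line from $u$. If $r_{i-1}$ is held by a hub outside link $i$, then link $i$ holds $r_i$. For a wire hub this follows from the previous observation about tails, and for a converter from Lemma 7. By induction the last link holds $r_k$, so $v$ does not claim the edge.

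Lemma 7 also shows that the leaf of each converter on the line is pointed at by the type of the line slot facing $u$. A claim by $v$ forces the opposite type. Lemma 6(a) now gives (ii).

We maintain a legal orientation in which each claimed edge points to its claimant. The given orientation serves for step $-1$. To pass from step $t$ to step $t+1$, reverse one by one the edges that point away from their claimants in step $t+1$. By (ii), these edges are unclaimed in step $t$. By (i), each reversal is therefore a legal flip.

Agent 1 does not start at $x$, so it moves from $y$ to $x$ in step $t^*-1$. The exit is then not in position $q$. By the argument for (ii), $u^*$ does not claim $e^*$ in this step. If $e^*$ still points to $u^*$, it is unclaimed and can be flipped. In total we use at most $mt^*+1\le mT$ flips. ∎

### D. Layout on a Grid

**Lemma 10.** If the constraint graph is planar, $G$ can be constructed as a grid map in polynomial time.

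*Proof.* Compute a planar orthogonal grid drawing of polynomial size [16]. By refining the grid and adding small detours, give each edge at least two bends. Let $\Lambda$ be the total length of the drawing, and scale it by $\lambda=32\Lambda$.

Cells on the drawing with two even coordinates become hubs, and its other cells become ports. Each vertex of the constraint graph becomes an OR hub or the hub $y$ of an AND block. One or two bends of each edge become hubs $y$ of converters. All other hubs on the drawing are wire hubs.

```
 . + . + . . . + . + .
 . o . o . . . o . o .       o, y, d    hubs
 . + . + . . . + . + .       +, p, q, x ports
 + o + o p y x o + o +       .          obstacles
 . . . . d q . . . . .
 . . . . . o + o + . .
 . . . . . + . . . . .
 . . . . . o + o + . .
```
*Fig. 1. An AND gadget and the first wire hubs of its three lines. Blocking the cell $d$ gives an OR gadget. Cutting off the east arm after $x$ gives a converter.*

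At a vertex or bend, choose coordinates so that it lies at the origin, two arms run west and south, and a third arm, if any, runs east. At an AND vertex, choose them so that the major edge does not run east.

For a block, $p$ and $q$ are the cells $(-1,0)$ and $(0,-1)$ in some order, $x=(1,0)$ and $d=(-1,-1)$. A wire hub at a bend has its tail running east. All other tails are straight and perpendicular to the drawing. Within distance 8 of the origin they run north from horizontal arms and east from the south arm, as in Fig. 1. Elsewhere they may use either side.

Tails have length three, parallel tails are at least two apart, and disjoint segments of the drawing are at least $\lambda$ apart. Thus there are no unintended adjacencies.

At the exit, the drawing uses neither the segment to the east nor the segment to the north. Let the corridor run from $(2,0)$ to $(5,0)$, then to $(5,5)$, and then wind through every second row of the square $[5,\lambda-5]^2$. It is adjacent to $H$ only at the gate. There is room for $\lambda^2/8=4\lambda\Lambda\ge N$ cells. All remaining cells are obstacles. ∎

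## VII. Analysis

### A. A Sufficient Time Horizon

**Theorem 2 (Horizon).** Suppose the waiting ratio $\rho$ is finite. For every solution, there is a solution of makespan at most $N\rho\,\Phi(n)$ that costs no more in any objective. If costs are positive, every Pareto-optimal solution has makespan at most $N\rho\,\Phi(n)$.

*Proof.* The times $T_i$ cut the solution into at most $N$ phases. Consider a phase of $L>\rho\,\Phi(n)$ steps in which $k\ge1$ agents are unfinished. Let $\sigma$ be its schedule and let $\sigma'$ be given by Theorem 1.

Execute $\sigma'$ with one operation per step, in $L'<\Phi(n)$ steps. It uses no arc that $\sigma$ does not use, so the finished agents stay in place. It has the same effect, so the later phases remain valid.

Let $\mu$ be the componentwise minimum of all edge costs. Each wait costs between $\mu$ and $\rho\mu$. Summing over arcs $e$, the old and new costs of the phase satisfy
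$$\begin{aligned}
\text{old}&\ge\sum_e\mathrm{load}(\sigma)_e\,(\mathrm{cost}(e)-\mu)+kL\mu,\\
\text{new}&\le\sum_e\mathrm{load}(\sigma')_e\,(\mathrm{cost}(e)-\mu)+kL'\rho\mu.
\end{aligned}$$
Since $\mathrm{load}(\sigma')\le\mathrm{load}(\sigma)$ and $\rho L'<L$, the new cost is no larger. It is strictly smaller if costs are positive. Treating every long phase in this way proves both claims. ∎

Thus MO-CBS loses no point of the front when its horizon is $\lceil N\rho\,\Phi(n)\rceil$.

### B. Complexity

**Theorem 3 (Complexity).**

(a) For every fixed $c\ge0$, the budget problem restricted to $\rho\le n^c$ is NP-complete. The number of objectives may be part of the input.

(b) The unrestricted budget problem is PSPACE-complete. It remains so for one objective on grid maps of maximum degree three in which every wait and one undirected edge cost $W$, given in binary, and every other move costs $1$.

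*Proof.* (a) Theorem 2 provides a certificate of polynomial size. Unit costs have $\rho=1$, and that case is NP-hard [8].

(b) A nondeterministic algorithm can guess a solution step by step. It stores only the positions, the set of finished agents and the cost so far, and it rejects when the budget is exceeded. Savitch's theorem gives membership in PSPACE.

For hardness, start from Fact 3 and build the grid map of Lemma 10. Put $L=2^m$ and $W=11n^3L$, and take the budget $(N+1)W-1$. These numbers have polynomially many bits.

If $e^*$ can be reversed, it can be reversed within $L$ flips. Lemma 8 then gives a solution of cost at most $NW+10n^3L<(N+1)W$. Conversely, a solution within the budget is clean, so $e^*$ can be reversed by Lemma 9. ∎

**Remark.** Duplicating the objective extends (b) to every $M$, with a front of at most one point. The hardness therefore does not come from the size of the front. If zero costs are allowed, as in [3], large edge costs are also unnecessary. Charge $(1,1)$ for the gate and for waits, charge $(1,0)$ for all other moves, and use the budget $(10n^3L,\,N)$. Lemmas 8 and 9 show that this problem is PSPACE-hard as well.

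### C. Exponentially Long Optimal Solutions

**Theorem 4 (Long Solutions).** There is an infinite family of feasible instances, with one positive objective on undirected graphs of maximum degree three, in which $\rho=2^{\Theta(\sqrt n)}$ and every optimal solution has makespan at least $\rho/(11n^5)$.

*Proof.* We encode the classical Chinese rings puzzle. Take $k\ge4$ variables. For each $i\ge2$, create OR vertices for the clauses
$$x_i\vee\bar x_i\vee x_{i-1}\qquad\text{and}\qquad x_i\vee\bar x_i\vee\bar x_j\quad(1\le j\le i-2).$$
Connect each literal to its clauses by a binary tree of AND vertices whose major edges face the root. The literal $x_1$ occurs once, so its tree is a single edge. Every other literal occurs at least twice. Identify the root edges of $x_i$ and $\bar x_i$ to form an edge $e_i$.

A literal is *true* if $e_i$ points into its tree. Initially all variables are false, the trees of true literals point toward the clauses, and the other trees point toward their roots. This orientation is legal.

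A tree edge can point toward the clauses only if its parent edge does. Hence, when $e_i$ is flipped for $i\ge2$, neither of its trees supplies a clause with an incoming edge. The clauses created for $i$ then force $x_{i-1}$ to be true and $x_1,\dots,x_{i-2}$ to be false.

Conversely, suppose this condition holds or $i=1$, and all trees are oriented according to the truth of their literals. Then we can change $x_i$ within $m$ flips. Turn the tree of the true literal toward its root, starting at the clauses, flip $e_i$, and turn the other tree toward the clauses.

These are the transitions of the reflected Gray code, in which $x_k$ first becomes true after $2^{k-1}$ changes. So reversing $e^*=e_k$ takes at least $2^{k-1}$ and at most $L=m2^{k-1}$ flips.

Apply Secs. VI-B and VI-C with at most five links per line and with $W=11n^3L$. Then $m\le n=\Theta(k^2)$ and $\rho=W=2^{\Theta(\sqrt n)}$. By Lemma 8 the optimal cost is below $(N+1)W$, so every optimal solution is clean. By Lemma 9 its makespan is at least $2^{k-1}/m\ge\rho/(11n^5)$. ∎

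On these instances, an exact planner that stores its paths step by step, as MO-CBS does, needs $2^{\Omega(\sqrt n)}$ memory for a single optimal solution.

## VIII. Conclusion and Future Work

Every multi-agent plan can be shortened to polynomial length without increasing the use of any arc. As a consequence, a horizon of $\rho\cdot\mathrm{poly}(n)$ suffices for MOMAPF, and the budget problem is NP-complete when $\rho$ is polynomially bounded. Without a bound on $\rho$, the problem with binary costs is PSPACE-complete even on grid maps. On undirected graphs of maximum degree three, optimal solutions can be exponentially long.

Three questions remain open. First, our bound $\Phi(n)=O(n^{24}D(n))$ is unlikely to be close to the truth. Second, we do not know whether PSPACE-hardness survives without the gate, when all moves cost exactly $1$ and all waits cost $W$. Third, in the risk model of [1], every action costs the risk of the cell in which it ends. Theorem 2 gives a polynomial horizon when the risks are positive and within a polynomial factor of each other. For risks of widely varying size, neither Theorem 2 nor our hard instances decide whether a polynomial horizon exists.
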